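# Cumulative LATEs with a Static Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant binary instrument identifies the dynamic effects of an irreversible treatment through a known recursion, provided effects are the same across calendar periods and across latent compliance groups. This paper drops the second restriction. Suppose that effects within each group do not depend on calendar time, that there are no defiers, and that the first stage is nonincreasing. The recursive estimands can then have the wrong sign. Yet each of their partial sums is exactly a sum of local average treatment effects (LATEs), one per exposure, with complier weights that vary with exposure. With bounded outcomes, the corresponding average can be estimated at a minimax rate that depends only on the sample size and the average first stage. Allowing defiers and any first stage, but assuming an overlap condition on the groups, I characterize the nonnegatively weighted sums of dynamic effects for which any function of the data has such an interpretation. Under that condition, with bounded outcomes and an infinite panel, I also determine which fixed populations have an identified long-run effect.

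## 1 Introduction

A single lottery, or a single round of in-vitro fertilization, often serves as the instrument for a treatment that cannot be undone and whose effects unfold over years (e.g., Lundborg, Plug and Rasmussen, 2017). Many of those who lose the lottery are treated later, so the first stage falls over time. Ferman and Tecchio (2023, henceforth FT) show that per-period instrumental variable (IV) estimands must then weight some effects negatively.

Their remedy, like that of Angrist et al. (2026), is a recursion that uses short-run effects to remove the effects of late treatment from later reduced forms. It requires effects to be stable in calendar time. It also requires those treated late to have the same average effects as first-period compliers. The second requirement generally fails when people time their treatment according to their gains, which is the kind of behavior the LATE framework of Imbens and Angrist (1994) was built to allow.

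I keep the first requirement, within each latent group, and drop the second. The main result (Proposition 3.2) is a LATE theorem for cumulative effects, such as the total earnings gain over ten years. If there are no defiers and the first stage is nonincreasing, the negative weights in the recursive estimands cancel when the estimands are added. The sum equals a LATE at exposure zero, plus a LATE at exposure one, and so on. The falling first stage that creates negative weights period by period is thus what removes them from the total.

Three further results show how far this goes. All three maintain calendar-time homogeneity within groups.

- Under an overlap condition, a weighted sum of dynamic effects has an estimand with a LATE interpretation if and only if the recursion provides one (Proposition 3.3). This covers all functions of the joint distribution of the panel. Any defiance within the horizon rules such an estimand out.
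- Consider an infinite panel with bounded outcomes, overlap and no defiers. Some fixed population has an identified long-run effect if and only if the first stage has a positive limit or a finite sum (Proposition 3.5).
- Under the conditions of the main result and with bounded outcomes, the minimax error for the average effect is of order $\min\{1,1/(\sqrt n\,\overline{FS})\}$, where $\overline{FS}$ is the average first stage (Proposition 3.6). Assuming homogeneous effects and a known first stage does not improve this rate.

The closest work is FT and Angrist et al. (2026), whose results for effects at given exposures equate effects across different sets of compliers. So does the deconvolution result of Jiang, Chen and Ding (2023). Bensnes, Huitfeldt and Leuven (2023) develop a related estimator for fertility. Cellini, Ferreira and Rothstein (2010) use the same recursion in regression discontinuity designs, where Hsu and Shen (2024) show that it fails under heterogeneity. Ghosh and Wager (2025) interpret a ratio of discounted sums in those designs as a marginal policy effect, which is a different target.

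A second related strand studies weights. Contamination across exposures is familiar from Sun and Abraham (2021) and Goldsmith-Pinkham, Hull and Kolesár (2024), and the requirement of nonnegative weights from Blandhol et al. (2022). That a plain sum of reduced forms has nonnegative weights follows from the argument of Angrist and Imbens (1995). In that sum, however, the first stage dictates how much each exposure counts. Here the researcher prescribes it. The tools come from renewal theory (Feller, 1968; Erickson, 1973).

Section 2 presents the ideas with two periods. Section 3 states the general results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Two-period setting

The notation and assumptions are stated for periods $t=1,\dots,T$ so that they also serve in Section 3. The results of this section take $T=2$.

Let $Z_i\in\{0,1\}$ be the instrument. Treatment is irreversible, so it is described by its starting date $S_i(z)\in\{1,\dots,T,\infty\}$ under assignment $z$. As in FT, $Y_{i,t}(0)$ is the untreated outcome and $Y_{i,t}(1,\tau)$ is the outcome when treatment began at $t-\tau$. I call $\tau$ the exposure. The researcher observes $Z_i$, the date $S_i=S_i(Z_i)$ and the realized outcomes $Y_{i,1},\dots,Y_{i,T}$. The reduced form and first stage are

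$$
RF_t=\mathbb E[Y_{i,t}\mid Z_i=1]-\mathbb E[Y_{i,t}\mid Z_i=0],
$$

$$
FS_t=\mathbb P(S_i\le t\mid Z_i=1)-\mathbb P(S_i\le t\mid Z_i=0).
$$

A latent group is a value $g=(a,b)$ of $(S_i(1),S_i(0))$, with share $\mathbb P(g)$. Its members are compliers if $a<b$ and defiers if $a>b$. Let $\mathcal G$ be the set of *responsive* groups, those with $a\ne b$ and $\mathbb P(g)>0$. The first-period compliers, $C_1$, are those with $a=1<b$. Define

$$
\Delta_t^\tau(g)=\mathbb E[Y_{i,t}(1,\tau)-Y_{i,t}(0)\mid g],\qquad 0\le\tau<t .
$$

**Assumption 2.1 (Valid instrument).** Potential outcomes are integrable and do not depend on $z$. The instrument takes both values with positive probability and is independent of all potential outcomes and dates. There are no first-period defiers, and $FS_1>0$.

**Assumption 2.2 (Calendar-time homogeneity within groups).** For each $g\in\mathcal G$, $\Delta_t^\tau(g)=\Delta^\tau(g)$ does not depend on $t$.

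Each group may have its own path of effects, and untreated outcomes may follow arbitrary group-specific trends. FT restrict some effects only on average over $C_1$, so their assumption and Assumption 2.2 are not formally nested. The substantive difference is that Assumption 2.2 never compares two groups. FT's dynamic LATE, $\Delta^\tau(C_1)$, is the average of $\Delta^\tau(g)$ over first-period compliers.

By a *LATE at exposure $\tau$* I mean a convex average of $\Delta^\tau(g)$ over $g\in\mathcal G$. A *target* is a vector $c=(c_0,\dots,c_{T-1})'\ge0$ of weights on exposures. The possible values of a $c$-weighted sum of LATEs form the interval

$$
I(c)=\Big[\sum_\tau c_\tau\min_{g\in\mathcal G}\Delta^\tau(g),\ \sum_\tau c_\tau\max_{g\in\mathcal G}\Delta^\tau(g)\Big].
$$

Fix the group shares. The target $c$ *admits a LATE* if some function of the distribution of the observed data lies in $I(c)$ in every population that has these shares, satisfies Assumptions 2.1 and 2.2, and has potential outcomes in $[0,1]$. The function may be nonlinear and may use knowledge of the shares.

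### 2.1 Decomposition of the recursive estimands

Let $\rho=1-FS_2/FS_1$. FT's estimands for the two dynamic LATEs are

$$
R_0=\frac{RF_1}{FS_1},\qquad R_1=\frac{RF_2}{FS_1}+\rho R_0 .
$$

In the leading case the only responsive groups are $(1,2)$, who catch up when $Z_i=0$, and $(1,\infty)$, who do not. Then $\rho$ is the fraction of compliers who catch up.

**Proposition 2.1.** *Let $T=2$ and $\mathcal G=\{(1,2),(1,\infty)\}$. Under Assumptions 2.1 and 2.2, $R_0=\Delta^0(C_1)$ and*

$$
R_1=\Delta^1(C_1)+\rho(1-\rho)\big[\Delta^0(1,\infty)-\Delta^0(1,2)\big].\tag{1}
$$

*Proof.* Take $T=2$ in Proposition 3.1. ∎

For example, let $\rho=1/2$, let $\Delta^0(1,2)=9$, and let all other effects equal $1$. Every effect is positive, but $R_1=-1$.

### 2.2 Point identification of cumulative LATEs

The group weighted negatively in $R_1$ is weighted positively in $R_0$, and the positive weight is the larger. Adding the two estimands gives

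$$
R_0+R_1=\Delta^1(C_1)+\big[\rho^2\Delta^0(1,2)+(1-\rho^2)\Delta^0(1,\infty)\big].\tag{2}
$$

This is a LATE at exposure one plus a LATE at exposure zero. The next result allows for second-period compliers and defiers.

**Proposition 2.2.** *Let $T=2$, $\mathbb P(1,2)>0$ and $\mathbb P(1,\infty)>0$, and maintain Assumptions 2.1 and 2.2. The total, $c=(1,1)'$, admits a LATE if and only if there are no defiers and $FS_2\le FS_1$. The effect at exposure one, $c=(0,1)'$, does not admit a LATE.*

*Proof.* Take $T=2$ in Corollary 3.1. ∎

### 2.3 Partial identification

Return to the leading case. If those who catch up gain more from treatment, (1) shows that $R_0+R_1$ is a lower bound for $\Delta^0(C_1)+\Delta^1(C_1)$.

If Assumption 2.2 fails, (2) holds with the exposure-zero effects dated at $t=1$ and with the extra term $\rho[\Delta_1^0(1,2)-\Delta_2^0(1,2)]$. A bound on the calendar drift in effects therefore bounds the error, however weak the instrument is. Proposition 3.4 extends both observations.

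## 3 $T$-periods setting

Effects at negative exposures, including $-\infty$, are set to zero, and $FS_t=0$ for $t\le0$. Let $\mathbf P$ be the invertible lower triangular matrix with entries

$$
\mathbf P_{t,\tau}=FS_{t-\tau}-FS_{t-\tau-1},\qquad t=1,\dots,T,\quad \tau=0,\dots,T-1 .
$$

FT's recursive estimands are $\mathbf R=(R_0,\dots,R_{T-1})'=\mathbf P^{-1}\mathbf{RF}$, where $\mathbf{RF}=(RF_1,\dots,RF_T)'$.

### 3.1 Decomposition of the recursive estimands with $T$ periods

Define $u_0,\dots,u_{T-1}$ from the first stage by

$$
\sum_{j=0}^k FS_{j+1}\,u_{k-j}=1,\qquad k=0,\dots,T-1 .\tag{3}
$$

Let $U_k=u_0+\dots+u_k$, with $u_k=U_k=0$ for $k<0$. For $g=(a,b)$, let

$$
\omega_k(g)=\mathbb P(g)\,(U_{k+1-a}-U_{k+1-b}).\tag{4}
$$

For a target $c$, let $w=(w_1,\dots,w_T)'=(\mathbf P')^{-1}c$, with $w_t=0$ for $T<t\le\infty$, and let

$$
\lambda_\tau(g)=\mathbb P(g)\,(w_{\tau+a}-w_{\tau+b}).\tag{5}
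$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, for every target $c$,*

$$
c'\mathbf R=\sum_{\tau=0}^{T-1}\sum_{g\in\mathcal G}\lambda_\tau(g)\Delta^\tau(g),\qquad \sum_{g\in\mathcal G}\lambda_\tau(g)=c_\tau .\tag{6}
$$

*Each $\omega_k$ sums to one over $\mathcal G$, and for $h<T$,*

$$
R_h=\Delta^h(C_1)+\sum_{\tau<h}\sum_{g\in\mathcal G}\big[\omega_{h-\tau}(g)-\omega_{h-\tau-1}(g)\big]\Delta^\tau(g).\tag{7}
$$

*Proof.* Appendix A.1. ∎

Thus $R_h$ is the dynamic LATE plus contamination from shorter exposures. At each shorter exposure the contaminating weights sum to zero, so some are negative unless all vanish.

### 3.2 Point identification with $T$ periods

The contamination in (7) telescopes when summed over $h$. The main result says that a declining first stage makes the remaining weights nonnegative.

**Proposition 3.2 (Cumulative LATE theorem).** *Suppose that Assumptions 2.1 and 2.2 hold, there are no defiers, and $FS_1\ge\dots\ge FS_T$. Then every $\omega_k$ is a probability vector on $\mathcal G$, and for every $h<T$,*

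$$
\sum_{\tau=0}^hR_\tau=\sum_{\tau=0}^h\ \sum_{g\in\mathcal G}\omega_{h-\tau}(g)\,\Delta^\tau(g).\tag{8}
$$

*More generally, if $c_0\ge\dots\ge c_{T-1}\ge0$, then all $\lambda_\tau(g)$ are nonnegative, so $c'\mathbf R$ is a $c$-weighted sum of LATEs.*

*Proof.* Appendix A.1. ∎

The result covers totals, averages and sums under any nonincreasing discount schedule. The condition on the first stage concerns observables only. Here "cumulative" means summed over exposures. Angrist et al. (2026) use the word for the effect of one given exposure relative to no treatment.

**Remark 1 (Who is being averaged).** Suppose every responsive group has $a=1$, which Angrist et al. (2026) call immediate compliers only. Then there are no defiers and the first stage is nonincreasing. The weights are also identified, since $\mathbb P(1,b)=FS_{b-1}-FS_b$ for $2\le b\le T$ and $\mathbb P(1,\infty)=FS_T$.

To interpret them, draw compliers independently. Give each a block of $b-1$ consecutive integers, the number of periods by which the instrument advances her treatment. Lay the blocks end to end starting from zero. By (A.4) below, $FS_1u_k$ is the probability that a block starts at $k$. Hence $\omega_k(g)$ is the probability that the block covering $k$ belongs to a member of $g$. Equation (8) assembles one path of effects from the segments that different compliers reveal.

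**Remark 2 (Repeated treatments).** Let $D_{i,t}(z)$ count treatments received up to $t$, as in Cellini, Ferreira and Rothstein (2010), and let $FS_t=\mathbb E[D_{i,t}(1)-D_{i,t}(0)]$. Suppose each treatment adds a unit-specific amount $\delta_i(\tau)$ to the outcome $\tau$ periods later. The summation by parts in Appendix A.1 gives

$$
\sum_{\tau\le h}R_\tau=\sum_{\tau\le h}\mathbb E[W_{i,h-\tau}\,\delta_i(\tau)],\qquad W_{i,k}=\sum_t u_{k+1-t}\,[D_{i,t}(1)-D_{i,t}(0)].
$$

The weights have mean one by (3). They are nonnegative if $D_{i,t}(1)\ge D_{i,t}(0)$ and the first stage is nonincreasing.

The recursion uses only means by assignment. One might hope that the joint distribution of dates and outcomes delivers LATEs for other targets. Under the following condition it does not.

**Assumption 3.1 (Overlap).** If $(a,b)\in\mathcal G$, then $(1,b)\in\mathcal G$.

In words, the date at which a responsive observation is treated under $Z_i=0$ never rules out that it is a first-period complier. This holds automatically with immediate compliers only. It also holds whenever first-period compliers are found at every date $b\ge2$, including $\infty$.

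**Proposition 3.3.** *Maintain Assumptions 2.1 and 2.2, and fix group shares satisfying Assumption 3.1. A target $c$ admits a LATE if and only if $\lambda_\tau(g)\ge0$ for all $\tau$ and all $g\in\mathcal G$. In that case $c'\mathbf R\in I(c)$. Otherwise there are two populations with these shares, outcomes in $[0,1]$ and the same distribution of observed data, such that $I(c)\subset(0,\infty)$ in one and $I(c)\subset(-\infty,0)$ in the other.*

*Proof.* Appendix A.3. ∎

A negative weight in the recursion therefore cannot be repaired by a better estimand. It means that, for some distribution of the data, every $c$-weighted sum of LATEs could be positive or every one could be negative.

**Corollary 3.1.** *Under the conditions of Proposition 3.3:*

1. *Let $h$ be the last exposure with $c_h>0$. If some defier group in $\mathcal G$ has $b\le h+1$, then $c$ does not admit a LATE.*
2. *Suppose there are no defiers and $\mathbb P(1,2)>0$. Then $c$ admits a LATE if and only if there are $v_1,\dots,v_T\ge0$ with $c_\tau=\sum_{t=1}^{T-\tau}FS_t\,v_{\tau+t}$ for all $\tau$.*
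3. *In the setting of part 2, the total over exposures $0,\dots,h$ admits a LATE if and only if $u_0,\dots,u_h\ge0$. The effect at a single exposure $h\ge1$ admits a LATE if and only if $FS_2=\dots=FS_{h+1}=0$.*

*Proof.* Appendix A.3. ∎

FT show that later defiers are harmless when effects are homogeneous across groups. Part 1 shows that this depends on the homogeneity.

### 3.3 Partial identification with $T$ periods

Proposition 3.2 is stable under departures from calendar-time homogeneity and from a declining first stage. It also yields a bound on FT's own parameter.

To handle first stages that rise, take any sequence $f_1\ge\dots\ge f_T\ge0$ with $f_1>0$. Define $u^f$ and $U^f$ by (3) with $f$ in place of $FS$, and let

$$
\theta(f)=\frac1T\sum_{t=1}^TU^f_{T-t}\,RF_t .
$$

This is the average of the recursive estimands computed as if the first stage were $f$. Write $\bar I=I(1/T,\dots,1/T)$.

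**Proposition 3.4.** *Suppose that Assumption 2.1 holds and there are no defiers. Let $c_0\ge\dots\ge c_{T-1}\ge0$.*

1. *(Calendar drift.) If the first stage is nonincreasing and $|\Delta^\tau_{t+1}(g)-\Delta^\tau_t(g)|\le\gamma$ for all $g\in\mathcal G$ and $0\le\tau<t<T$, then*
$$
\Big|c'\mathbf R-\sum_\tau\sum_{g:\,\tau+a\le T}\lambda_\tau(g)\Delta^\tau_{\tau+a}(g)\Big|\le\gamma\sum_\tau\tau c_\tau .
$$
*The weights are nonnegative and sum to $c_\tau$ at each exposure.*

2. *(Any first stage.) If Assumption 2.2 holds and $|\Delta^\tau(g)|\le1$ for all $\tau$ and $g\in\mathcal G$, then $\theta(f)$ puts nonnegative weight on every effect, and*
$$
\operatorname{dist}(\theta(f),\bar I)\le\frac{2\sum_t|FS_t-f_t|}{\sum_tf_t}.
$$

3. *(Selection on gains.) Suppose Assumption 2.2 holds, every responsive group has $a=1$, and each $\Delta^\tau(1,b)$ is nonincreasing in $b$. Then $c'\mathbf R\le\sum_\tau c_\tau\Delta^\tau(C_1)$. The inequality is reversed if effects are nondecreasing in $b$.*

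*Proof.* Appendix A.4. ∎

Part 1 imposes neither of FT's homogeneity restrictions exactly, and its bound does not involve the strength of the instrument. Part 2 covers, for example, a short period of gradual take-up at the start of a long panel.

### 3.4 Long-run effects for a fixed population

The weights in (8) change with exposure, so the sum is generally not the total effect for one population. This subsection asks when a long panel identifies an effect for a population that does not change.

Let $T=\infty$, and restrict attention to populations with potential outcomes in $[0,1]$ in which the long-run effects

$$
L(g)=\lim_{h\to\infty}\frac1{h+1}\sum_{\tau\le h}\Delta^\tau(g)
$$

exist. For given group shares, a parameter is identified if it takes the same value in all such populations with the same distribution of observed data. For $g=(a,b)\in\mathcal G$, define

$$
\mu(g)=\begin{cases}\mathbb P(g)\,[\mathbf 1(b=\infty)-\mathbf 1(a=\infty)]&\text{if some group in }\mathcal G\text{ has an infinite date},\\ \mathbb P(g)\,(b-a)&\text{otherwise.}\end{cases}
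$$

**Proposition 3.5.** *In this setting, suppose Assumptions 2.1, 2.2 and 3.1 hold, and let $\nu$ be a probability vector on $\mathcal G$.*

1. *The effect $\sum_g\nu(g)L(g)$ is identified if and only if $\nu$ is a scalar multiple of $\mu$. In that case it equals*
$$
\lim_{H\to\infty}\frac{\sum_{t\le H}(H+1-t)RF_t}{\sum_{t\le H}(H+1-t)FS_t}.\tag{9}
$$

2. *Without defiers, such a $\nu$ exists if and only if $\lim_tFS_t>0$ or $\sum_tFS_t<\infty$.*

3. *Suppose there are no defiers, this $\nu$ exists, the first stage is nonincreasing, and $FS_2<FS_1$. Then $\sum_g|\omega_k(g)-\nu(g)|\to0$, and the average of $R_0,\dots,R_h$ converges to (9).*

*Proof.* Appendix A.5. ∎

Consider the case without defiers. If some compliers never catch up, they form the identified population. If all catch up with a finite mean delay, the population consists of all compliers, weighted by their delay. Between these cases no fixed population has an identified long-run effect. A first stage equal to $1/t^2$ therefore identifies one, while the larger first stage $1/t$ does not.

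### 3.5 Estimation

Return to finite $T$, and suppose there are $n\ge2$ independent observations for each value of $Z_i$. Split each sample into two disjoint parts of size $m=\lfloor n/2\rfloor$. Compute $\widehat{FS}_t$ from the first parts and $\widehat{RF}_t$ from the second. Set

$$
\hat f_t=\max\Big\{m^{-1/2},\ \min_{s\le t}\widehat{FS}_s\Big\}.
$$

Let $\hat\theta$ be $T^{-1}\sum_tU^{\hat f}_{T-t}\widehat{RF}_t$, truncated to $[-1,1]$. Write $\overline{FS}=T^{-1}\sum_tFS_t$ and $\bar R=T^{-1}\sum_\tau R_\tau$.

**Proposition 3.6.** *Under the conditions of Proposition 3.2, with potential outcomes in $[0,1]$,*

$$
\mathbb E\operatorname{dist}(\hat\theta,\bar I)\le\min\Big\{2,\frac{28}{\sqrt n\,\overline{FS}}\Big\},\qquad \mathbb E|\hat\theta-\bar R|\le\frac{49}{\sqrt n\,\overline{FS}^{\,2}} .\tag{10}
$$

*Conversely, fix any sequence $1\ge FS_1\ge\dots\ge FS_T\ge0$ with $FS_1>0$, and any estimator $\tilde\theta$, which may depend on this sequence. There is a population with this first stage, satisfying the same conditions and with effects common to all responsive groups, in which*

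$$
\mathbb E\operatorname{dist}(\tilde\theta,\bar I)\ge\frac1{80}\min\Big\{1,\frac1{\sqrt n\,\overline{FS}}\Big\}.\tag{11}
$$

*Proof.* Appendix A.6. ∎

The first bound in (10) matches (11) up to a universal constant, for every nonincreasing first stage and every $T$, including $T>n$. For estimating an average of LATEs, the average first stage is thus the relevant measure of instrument strength. The second bound in (10) concerns the particular weights in (8). I do not claim that its dependence on $\overline{FS}$ is optimal.

## 4 Conclusion

Without homogeneity across latent groups, recursive IV estimands of dynamic effects can have the wrong sign. Their partial sums remain sums of LATEs if effects are stable in calendar time within groups, there are no defiers, and the first stage does not rise. Under overlap, no other use of the data provides a LATE interpretation for a target on which the recursion fails.

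Researchers who doubt that late adopters resemble other compliers can therefore report running totals of the recursive estimates. The cost is that the complier weights change with exposure. Proposition 3.5 gives conditions under which that cost disappears in long panels.

## Appendix A. Proofs

Sums over $g$ range over $\mathcal G$, and $g=(a,b)$.

### A.1 Proofs of Propositions 3.1 and 3.2

Condition on the group and use independence. The untreated outcome cancels between assignments, which leaves

$$
RF_t=\sum_g\mathbb P(g)\big[\Delta_t^{t-a}(g)-\Delta_t^{t-b}(g)\big],\qquad FS_t=\sum_g\mathbb P(g)\big[\mathbf 1(a\le t)-\mathbf 1(b\le t)\big].\tag{A.1}
$$

For any $w\in\mathbb R^T$, extended by zeros, it follows that

$$
w'\mathbf{RF}=\sum_\tau\sum_g\mathbb P(g)\big[w_{\tau+a}\Delta^\tau_{\tau+a}(g)-w_{\tau+b}\Delta^\tau_{\tau+b}(g)\big],\tag{A.2}
$$

where terms dated after $T$ are zero. Write $w_{\tau+a}=\sum_{t=1}^T\mathbf 1(a\le t)(w_{\tau+t}-w_{\tau+t+1})$, and likewise for $b$. Then (A.1) and summation by parts give

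$$
\sum_g\mathbb P(g)(w_{\tau+a}-w_{\tau+b})=\sum_{t=1}^TFS_t\,(w_{\tau+t}-w_{\tau+t+1})=(\mathbf P'w)_\tau .\tag{A.3}
$$

For $w=(\mathbf P')^{-1}c$ we have $w'\mathbf{RF}=c'\mathbf R$. Under Assumption 2.2, (A.2) and (A.3) then yield (6).

Differencing (3) in $k$ gives

$$
FS_1u_k=\mathbf 1(k=0)+\sum_{j=1}^k(FS_j-FS_{j+1})\,u_{k-j}.\tag{A.4}
$$

This says that $\mathbf P^{-1}$ has entries $u_{\tau+1-t}$, so $R_\tau=\sum_tu_{\tau+1-t}RF_t$.

For the target $c_\tau=\mathbf 1(\tau\le h)$ we therefore have $w_t=U_{h+1-t}$. Hence $\lambda_\tau=\omega_{h-\tau}$ for $\tau\le h$, and $\lambda_\tau=0$ for $\tau>h$. By (6), identity (8) holds and each $\omega_k$ sums to one, without any restriction on later defiers or on the shape of the first stage.

There are no first-period defiers, so $FS_1=\mathbb P(C_1)$ and $\omega_0(g)=\mathbb P(g\mid C_1)$. Differencing (8) in $h$ gives (7). This proves Proposition 3.1.

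If the first stage is nonincreasing, (A.4) and induction give $u_k\ge0$. Then $U_k$ is nonnegative and nondecreasing, so $\omega_k(g)\ge0$ whenever $a<b$.

A nonincreasing target is a nonnegative combination of the targets $\mathbf 1(\tau\le h)$, with coefficients $c_h-c_{h+1}$ and $c_T=0$. By linearity its $w$ is nonnegative and nonincreasing. Without defiers, all $\lambda_\tau(g)$ are therefore nonnegative. This proves Proposition 3.2. ∎

### A.2 A lemma on observational equivalence

The impossibility results rest on one construction. It shows that the sign of any effects that cancel in the reduced form can be hidden from the entire distribution of the data.

For numbers $\delta^\tau(g)$, set to zero when $\tau<0$ or $g\notin\mathcal G$, define

$$
x_t(g)=\delta^{t-a}(g)-\delta^{t-b}(g),\qquad r=\sum_g\mathbb P(g)\,x(g).
$$

Thus $r$ is the reduced form that the effects $\delta$ would generate.

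**Lemma A.1.** *Let $T\le\infty$. Fix group shares with $\mathbb P(C_1)>0$ and no first-period defiers that satisfy Assumption 3.1. Suppose that $|\delta^\tau(g)|\le1$, that $\delta(g)\ne0$ for only finitely many $g$, and that $r=0$. Then there are $\beta\in(0,1]$ and two populations, indexed by $\sigma=\pm1$, with the following properties. Both have these shares, satisfy Assumptions 2.1 and 2.2, and have potential outcomes in $[0,1]$. They have the same distribution of observed data, and $\Delta^\tau(g)=\sigma\beta\delta^\tau(g)/16$.*

*Proof.* Call a group *late* if $a\ge2$ and $\delta(g)\ne0$. Let $\mathcal L_b$ be the set of late groups with second coordinate $b$, and let $\ell_b$ be their total share. Set

$$
\beta=\min\Big\{1,\ \min_{b:\,\ell_b>0}\frac{\mathbb P(1,b)}{\ell_b}\Big\},
$$

with $\beta=1$ if there are no late groups. Assumption 3.1 and finiteness give $\beta>0$.

*Step 1: outcome paths under each assignment.* This step does not use $r=0$. For $(1,b)\in\mathcal G$, let

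$$
y(b)=\beta x(1,b)+\sum_{g\in\mathcal L_b}\frac{\beta\,\mathbb P(g)}{\mathbb P(1,b)}\,x(g).
$$

Its entries are at most $4$ in absolute value. Let $B$ be an independent draw from the law of $S_i(0)$ given $C_1$. Then $\mathbb E\,y(B)=\beta r/FS_1$.

Define paths $X^1$ and $X^0$ as follows.

- In a late group $g$, let $X^1=0$. Let $X^0=-\sigma x(g)$ with probability $\beta$, and $X^0=0$ otherwise.
- In a group $(1,b)\in\mathcal G$, let $X^0=\sigma x(g)$ with probability $\beta\,\mathbb P(g)/\mathbb P(1,b)$ for each $g\in\mathcal L_b$, and $X^0=0$ otherwise. Let $X^1$ equal $2\sigma y(b)$ or $-2\sigma y(B)$, each with probability one half.
- In every other group, let $X^1=X^0=0$.

The law of $(S_i(0),X^0)$ does not depend on $\sigma$. Indeed, each $g\in\mathcal L_b$ gives rise to mass $\beta\,\mathbb P(g)$ at each of $(b,x(g))$ and $(b,-x(g))$, and all remaining mass has $X^0=0$.

The law of $(S_i(1),X^1)$ does not depend on $\sigma$ either. Outside $C_1$, $X^1=0$. Within $C_1$, $S_i(1)=1$ and $X^1$ is distributed as $2y(B)$ times an independent fair sign.

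Taking means gives

$$
\mathbb E[X^1-X^0\mid g]=\sigma\beta x(g)-\mathbf 1(a=1<b)\,\sigma\beta\, r/FS_1 .\tag{A.5}
$$

Moreover, $|X^1_t|\le8$ and $|X_t^0|\le2$. Finally, $X^1_t=X^0_t$ whenever $a=b$ or $t<\min\{a,b\}$.

*Step 2: potential outcomes.* This step uses only the last two properties and the equality $\mathbb E[X^1-X^0\mid g]=\sigma\beta x(g)$, which is (A.5) when $r=0$. By that equality,

$$
\eta_t(g):=\mathbb E[X_t^0\mid g]-\sigma\beta\delta^{t-b}(g)=\mathbb E[X_t^1\mid g]-\sigma\beta\delta^{t-a}(g).
$$

Set the potential outcome realized at $t$ under assignment $z$ equal to $X^z_t$. This is consistent, because the two assignments select the same potential outcome only when $a=b$ or $t<\min\{a,b\}$.

If $Y_{i,t}(0)$ is still unassigned, set it to $\eta_t(g)$. Set each unassigned $Y_{i,t}(1,\tau)$ to $\eta_t(g)+\sigma\beta\delta^\tau(g)$. Then, for all $t$ and $\tau<t$,

$$
\mathbb E[Y_{i,t}(0)\mid g]=\eta_t(g),\qquad \mathbb E[Y_{i,t}(1,\tau)\mid g]=\eta_t(g)+\sigma\beta\delta^\tau(g).
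$$

All values lie in $[-8,8]$. Apply the map $y\mapsto1/2+y/16$ to every potential outcome, and draw $Z_i$ as an independent fair coin. ∎

### A.3 Proofs of Proposition 3.3 and Corollary 3.1

If all $\lambda_\tau(g)\ge0$, then (6) gives $c'\mathbf R\in I(c)$.

Suppose instead that $\lambda_{\tau^*}(g^*)<0$. Let $r^*$ be the reduced form generated by an effect of one for group $g^*$ at exposure $\tau^*$ and of zero elsewhere. Put $q=-\mathbf P^{-1}r^*$. By (6), $c'q=-\lambda_{\tau^*}(g^*)>0$. Define

$$
\delta^\tau(g)=q_\tau+\mathbf 1(\tau=\tau^*,\,g=g^*),\qquad g\in\mathcal G .
$$

By (A.1), the common effects $q$ generate the reduced form $\mathbf Pq=-r^*$. Hence $\delta$ generates $r=0$. Also,

$$
\sum_\tau c_\tau\min_g\delta^\tau(g)\ge c'q>0 .
$$

Rescale $\delta$ into $[-1,1]$ and apply Lemma A.1. The two populations have the same distribution of observed data, with $I(c)\subset(0,\infty)$ for $\sigma=1$ and $I(c)\subset(-\infty,0)$ for $\sigma=-1$. No function of that distribution lies in both intervals. This proves Proposition 3.3.

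*Part 1 of the corollary.* Triangularity gives $w_t=0$ for $t>h+1$ and $w_{h+1}=c_h/FS_1>0$. For a defier group with $b\le h+1$, take $\tau=h+1-b$. Then $\tau+a>h+1$, so $\lambda_\tau(g)=-\mathbb P(g)w_{h+1}<0$.

*Part 2.* Let $v_t=w_t-w_{t+1}$. By (A.3), $v$ solves $c_\tau=\sum_tFS_tv_{\tau+t}$. The solution is unique because $FS_1>0$. Since $\lambda_\tau(1,2)=\mathbb P(1,2)v_{\tau+1}$, nonnegative weights require $v\ge0$. Conversely, $v\ge0$ makes $w$ nonincreasing, so every complier group has nonnegative weights.

*Part 3.* For the total, $v_t=u_{h+1-t}$, and part 2 applies.

For the single exposure $h$, $v_{h+1}=1/FS_1$. All first stages are nonnegative, so $v\ge0$ implies $0=c_\tau\ge FS_{h+1-\tau}/FS_1$ for each $\tau<h$. Thus $FS_2=\dots=FS_{h+1}=0$. Conversely, under these equalities the solution is $v_t=\mathbf 1(t=h+1)/FS_1\ge0$. ∎

### A.4 Proof of Proposition 3.4

*Part 1.* The properties of $w$ and $\lambda$ in Appendix A.1 do not use Assumption 2.2. So $w$ is nonnegative and nonincreasing, $\lambda_\tau\ge0$, and $\lambda_\tau$ sums to $c_\tau$. Also $\lambda_\tau(g)=0$ if $\tau+a>T$. By (A.2), the difference to be bounded is

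$$
\sum_\tau\sum_{g:\,\tau+b\le T}\mathbb P(g)\,w_{\tau+b}\big[\Delta^\tau_{\tau+a}(g)-\Delta^\tau_{\tau+b}(g)\big].
$$

The bracket is at most $\gamma(b-a)$ in absolute value, and $(b-a)w_{\tau+b}\le\sum_{a\le t<b}w_{\tau+t+1}$. By (A.1), the absolute difference is therefore at most $\gamma\sum_\tau\sum_tFS_tw_{\tau+t+1}$.

Summing (A.3) over exposures greater than $\tau$ gives $\sum_tFS_tw_{\tau+t+1}=\sum_{j>\tau}c_j$. Summing this over $\tau$ gives $\sum_jjc_j$, as required.

*Part 2.* I first derive a version of the renewal bound of Erickson (1973). Extend $f$ by $f_t=f_T$ for $t>T$, and extend $u^f$ by (3). By (A.4), $u^f\ge0$. Sum (3) over $k=0,\dots,2T-2$ and keep only the terms with $j<T$ and $k-j<T$. This gives

$$
U^f_{T-1}\le\frac{2T}{\sum_{t\le T}f_t}.\tag{A.6}
$$

Now apply (A.2) and (A.3) with $w_t=U^f_{T-t}$, which is nonnegative and nonincreasing. In $T\theta(f)$, the effects at exposure $\tau$ receive nonnegative weights with total $s_\tau=\sum_tFS_tu^f_{T-\tau-t}$. Since $\sum_tf_tu^f_{T-\tau-t}=1$,

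$$
\sum_\tau|s_\tau-1|\le U^f_{T-1}\sum_t|FS_t-f_t| .
$$

Normalize the weights at each exposure to sum to one, choosing any probability vector if $s_\tau=0$. The result is a sum of LATEs. Because effects are bounded by one, it differs from $T\theta(f)$ by at most $\sum_\tau|s_\tau-1|$. Divide by $T$ and use (A.6).

*Part 3.* Here the first stage is nonincreasing, so $w_{\tau+1}-w_{\tau+b}$ is nondecreasing in $b$. Among first-period compliers, it has nonpositive covariance with any nonincreasing function of $b$. Hence

$$
\sum_g\lambda_\tau(g)\Delta^\tau(g)\le\Big(\sum_g\lambda_\tau(g)\Big)\Delta^\tau(C_1)=c_\tau\Delta^\tau(C_1).
$$

Sum over $\tau$. Changing signs gives the reverse inequality. ∎

### A.5 Proof of Proposition 3.5

Call the first case in the definition of $\mu$ the permanent case, and the second the temporary case. In both, $\mu$ is not identically zero.

*Part 1, sufficiency.* Suppose $\nu$ is a multiple of $\mu$. Then $\mu$ is summable and of one sign, and $\nu=\mu/\sum_g\mu(g)$. Let $M_k(g)=\sum_{\tau\le k}\Delta^\tau(g)$. By (A.1),

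$$
A_h:=\sum_{t\le h}RF_t=\sum_g\mathbb P(g)\,[M_{h-a}(g)-M_{h-b}(g)].
$$

The numerator of (9) is $\sum_{h\le H}A_h$.

In the permanent case, the bracket divided by $h$ is bounded by $2$ and converges to $[\mathbf 1(b=\infty)-\mathbf 1(a=\infty)]L(g)$. Dominated convergence gives $A_h/h\to\sum_g\mu(g)L(g)$. So the numerator divided by $H^2/2$ has this limit.

In the temporary case there are no defiers, because $\mu$ is positive on $C_1$. The bracket is a sum of $b-a$ consecutive effects. Its average over $h\le H$ is bounded by $b-a$ and converges to $(b-a)L(g)$. By dominated convergence, the numerator divided by $H$ tends to $\sum_g\mu(g)L(g)$.

The denominator of (9) is the same expression with all effects at nonnegative exposures equal to one. In both cases the ratio therefore converges to $\sum_g\nu(g)L(g)$.

*Part 1, necessity.* Define the formal power series

$$
F_g(z)=\mathbb P(g)\sum_{t\ge1}[\mathbf 1(a\le t)-\mathbf 1(b\le t)]z^{t-1},\qquad \delta_g(z)=\sum_{\tau\ge0}\delta^\tau(g)z^\tau .
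$$

The reduced form generated by $\delta$ satisfies $\sum_tr_tz^{t-1}=(1-z)\sum_gF_g(z)\delta_g(z)$.

Fix distinct $g,g'\in\mathcal G$ and give all other groups zero effects. In the permanent case, take $\delta_g=F_{g'}$ and $\delta_{g'}=-F_g$. In the temporary case, divide both of these by $1-z$. In either case $r=0$, the effects are bounded, and

$$
\delta^\tau(g)\to\mu(g'),\qquad\delta^\tau(g')\to-\mu(g).
$$

Rescale and apply Lemma A.1. This gives two populations with the same distribution of observed data in which the parameter equals $\pm\kappa[\nu(g)\mu(g')-\nu(g')\mu(g)]$, for some $\kappa>0$. Identification forces the bracket to vanish for every pair of groups. Since $\mu\ne0$, $\nu$ is a multiple of $\mu$.

*Part 2.* Without defiers, $\mu\ge0$ and $FS_\infty:=\lim_tFS_t=\sum_g\mathbb P(g)\mathbf 1(b=\infty)$. The permanent case is therefore the case $FS_\infty>0$, and there $\mu$ is summable. In the temporary case, $\sum_g\mu(g)=\sum_tFS_t$.

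*Part 3.* Recall that $u_k\ge0$. If $FS_\infty>0$, then (3) gives $U_k\le1/FS_\infty$. Letting $k\to\infty$ in $\sum_{j\le k}u_jFS_{k-j+1}=1$ then gives $U_k\to1/FS_\infty$. By (4), $\omega_k(g)\to\nu(g)$.

Suppose instead that $\sum_tFS_t<\infty$. By (A.4), $FS_1u_k$ is the renewal sequence of the distribution with masses $(FS_j-FS_{j+1})/FS_1$ on $j\ge1$. This distribution has mean $\sum_tFS_t/FS_1$, and it is aperiodic because $FS_2<FS_1$. The renewal theorem states that the renewal sequence of an aperiodic distribution converges to the reciprocal of its mean (Feller, 1968, Chapter XIII). Thus $u_k\to1/\sum_tFS_t$, and (4) again gives $\omega_k(g)\to\nu(g)$.

Both $\omega_k$ and $\nu$ are probability vectors, so Scheffé's lemma gives $\|\omega_k-\nu\|_1\to0$. By (8),

$$
\Big|\frac1{h+1}\sum_{\tau\le h}R_\tau-\sum_g\nu(g)\frac{M_h(g)}{h+1}\Big|\le\frac1{h+1}\sum_{k\le h}\|\omega_k-\nu\|_1\to0 .
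$$

Dominated convergence completes the proof. ∎

### A.6 Proof of Proposition 3.6

*Upper bounds.* For an empirical distribution function based on $m$ observations, $\mathbb P(\sup|\hat F-F|>x)\le2e^{-2mx^2}$ (Massart, 1990). Integrating gives $\mathbb E\sup|\hat F-F|^2\le1/m$. Applying this to the treatment dates under each assignment gives $\mathbb E\max_t|\widehat{FS}_t-FS_t|\le2/\sqrt m$.

The first stage is nonincreasing and nonnegative. Taking the running minimum therefore does not increase the maximal error, and the floor adds at most $m^{-1/2}$. Hence $e=\max_t|\hat f_t-FS_t|$ satisfies $\mathbb Ee\le3/\sqrt m$.

Condition on the first parts of the samples, and suppose $e\le\overline{FS}/2$. The average of $\hat f$ is then at least $\overline{FS}/2$, so (A.6) gives $U^{\hat f}_{T-1}\le4/\overline{FS}$.

Before truncation, $\hat\theta$ is a difference of two independent means of $m$ variables with values in $[0,U^{\hat f}_{T-1}]$. Its conditional mean is $\theta(\hat f)$, and its conditional standard deviation is at most $4/(\sqrt m\,\overline{FS})$. Truncation cannot increase the distance to any point of $\bar I\subset[-1,1]$. Part 2 of Proposition 3.4 thus bounds the conditional expectation of $\operatorname{dist}(\hat\theta,\bar I)$ by

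$$
4(e+m^{-1/2})/\overline{FS}.
$$

If $e>\overline{FS}/2$, this bound still holds, because the distance never exceeds $2$. Taking expectations and using $m\ge n/3$ gives the first inequality in (10).

For the second, let $F(z)=\sum_tFS_tz^{t-1}$ and $f(z)=\sum_t\hat f_tz^{t-1}$. Modulo $z^T$, equation (3) reads $u(z)=1/[(1-z)F(z)]$, and $U(z)=u(z)/(1-z)$. Hence

$$
U^{\hat f}(z)-U(z)=[F(z)-f(z)]\,u^{\hat f}(z)\,u(z).
$$

If $e\le\overline{FS}/2$, each coefficient is at most $e\,U^{\hat f}_{T-1}U_{T-1}\le8e/\overline{FS}^{\,2}$ in absolute value. Since $|RF_t|\le1$, the same quantity bounds $|\theta(\hat f)-\bar R|$.

Proposition 3.2 gives $\bar R\in\bar I$. Arguing as before, the conditional expectation of $|\hat\theta-\bar R|$ is at most $(8e+4m^{-1/2})/\overline{FS}^{\,2}$ for every value of $e$. Taking expectations gives the second inequality.

*Lower bound.* Draw $S_i(0)$ with $\mathbb P(S_i(0)>t)=FS_t/FS_1$. Independently, set $S_i(1)=1$ with probability $FS_1$, and $S_i(1)=S_i(0)$ otherwise. These shares produce the given first stage, and all responsive groups have $a=1$. Let

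$$
\alpha=\min\Big\{1,\frac1{\sqrt n\,\overline{FS}}\Big\},\qquad\varepsilon=\alpha\overline{FS},\qquad\delta^\tau(g)=\frac{\alpha(\tau+1)}T\quad(g\in\mathcal G).
$$

Then $r_t=(\alpha/T)\sum_{s\le t}FS_s\in[0,\varepsilon]$, and $\varepsilon\le\min\{FS_1,n^{-1/2}\}$.

Carry out Step 1 of Lemma A.1. There are no late groups, so $\beta=1$ and $X^0=0$. Draw a sign $\xi$ with mean $-\sigma\varepsilon/(2FS_1)$ in $C_1$ and mean zero outside it, independently of everything else given membership in $C_1$. Add $2\xi r/\varepsilon$ to $X^0$ for everyone, and to $X^1$ for those outside $C_1$.

This cancels the last term of (A.5) and preserves the other properties that Step 2 needs. Step 2 then gives two populations with common effects $\sigma\delta^\tau/16$. In them $\bar I=\{\sigma\theta_0\}$, where $\theta_0\ge\alpha/32$.

The law of the data given $Z_i=1$ does not depend on $\sigma$. Given $Z_i=0$, an observation is a fixed function of $(S_i(0),\xi)$. Here $\xi$ is independent of $S_i(0)$ and has mean $-\sigma\varepsilon/2$. The Kullback–Leibler divergence between the two sample laws is therefore at most

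$$
n\,\frac\varepsilon2\log\frac{2+\varepsilon}{2-\varepsilon}\le\frac{\log3}2\,n\varepsilon^2\le\frac{\log3}2 .
$$

By Pinsker's inequality, their total variation distance is less than $3/5$.

Finally, apply Le Cam's two-point argument. Integrate the inequality $|\tilde\theta-\theta_0|+|\tilde\theta+\theta_0|\ge2\theta_0$ against the minimum of the two sample laws, which has mass at least $2/5$. The two risks sum to at least $4\theta_0/5$. One of them is therefore at least $2\theta_0/5\ge\alpha/80$, which is (11). ∎
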